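# Sharp Finite Sample Bounds on the Sharpe Ratio of the Markowitz Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null distribution of the Sharpe ratio $\hat\zeta_*$ of the sample Markowitz portfolio, equivalently of Hotelling's $T^2$, is bounded for matrix normal returns whose covariance across time is unknown. For $p$ assets and $n$ periods, put $R=n\hat\zeta_*^2/(1+\hat\zeta_*^2)$. It is shown that no pattern of volatility, combined with any non-positive autocorrelations, makes the upper tail of $R$ heavier than under *i.i.d.* returns at any point from $p+2$ on. The constant $p+2$ cannot be lowered. Consequently the usual $F$ test at the 5% level is valid whenever $n\ge p+3$, in particular for multivariate $t$ returns. Under first order autocorrelation $\rho\ge0$ with arbitrary volatility, it suffices to multiply the critical value of $R$ by $(1+\rho)/(1-\rho)$, and this factor cannot be lowered either. Extensions to weighted returns, to the lower tail, and to the expected return of the sample portfolio are given.

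## 1 Introduction

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance (with denominator $n$) of $n$ periods of returns on $p<n$ assets. The sample Markowitz portfolio and its squared Sharpe ratio are
$$
\hat\nu_*=\hat\Sigma^{-1}\hat\mu,\qquad \hat\zeta_*^2=\hat\mu^\top\hat\Sigma^{-1}\hat\mu .
$$
The portfolio is scored on the data to which it was fitted, so $\hat\zeta_*$ is positive even when every expected return is zero. For *i.i.d.* Gaussian returns one knows exactly how large it can be by luck, since $(n-p)\hat\zeta_*^2/p$ then has the $F_{p,n-p}$ distribution. This is Hotelling's test, and it is also the $F$ test in Britten-Jones' regression of a vector of ones on the returns. [3]

Returns are not *i.i.d.* Pav reads $\hat\zeta_*^2$ off the inverse of an augmented second moment matrix, and derives its limiting normal law for elliptical and for matrix normal returns. [12] He suggests two uses of the latter: a diagonal covariance across time, and one with entries $\rho^{|i-j|}$. These limits degenerate when the population Sharpe ratio is zero, which is the case a test requires. They also involve a covariance across time which is rarely known. This paper asks, for fixed $n$ and $p$, how far an *unknown* pattern of volatility and autocorrelation can flatter the Markowitz portfolio.

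For one asset and independent periods, Bakirov and Székely found the worst case exactly. Student's test is conservative under any variances, at levels up to $0.083$. [1] Ibragimov and Müller built a widely used method of robust inference on that theorem. [9] For several assets, Eaton and Efron compared moments of the statistic with those of a chi-square, assuming only that the signs of the observations are symmetric. [4] Under the same assumption Pinelis bounded its tail by $2e^3/9\approx4.46$ times the chi-square tail. [13] Kariya showed that the null law is unchanged for a class of jointly spherical samples, which excludes unequal variances. [10] Li, Pan and Zhou study when the $F$ law holds asymptotically for heavy tailed data. [11]

Here the $F$ tail itself, with constant one, is shown to be an upper bound for every $p$, beyond a threshold which is best possible. The bound covers arbitrary volatility together with non-positive autocorrelation. Autoregressive returns are covered after multiplication by a long run variance factor. The main statement is Theorem 3.1.

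The first step of the proof, a reduction to a quadratic form with one negative eigenvalue, follows Bakirov and Székely. [1] The rest compares a tail probability with sums of Bernoulli variables. This was suggested by a formula of Gao, Smith and Clark, which in the complex Gaussian case expresses the tail through such a sum, and by the extremal results of Hoeffding and Gleser for these sums. [5, 8, 6] In the real case we work with the gradient of the tail instead.

## 2 The Sharpe ratio as a quadratic form

**Definition 2.1** (Null model). The $n\times p$ matrix of returns is $X=\Psi^{1/2}Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries. The positive definite matrices $\Psi$ and $\Sigma$ are the covariances across time and across assets.

The augmented second moment is $\hat\Theta=\frac1n[\mathbf 1,X]^\top[\mathbf 1,X]$. The upper left element of $\hat\Theta^{-1}$ is $1+\hat\zeta_*^2$. [12] Computing that element by a Schur complement gives
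$$
R:=\frac{n\hat\zeta_*^2}{1+\hat\zeta_*^2}=\mathbf 1^\top X(X^\top X)^{-1}X^\top\mathbf 1 .
$$
For a vector $f$ with $f^\top f=n$, let $R_f$ be the last expression with $f$ in place of $\mathbf 1$. It does not depend on $\Sigma$, nor on the scale of $\Psi$. When $\Psi=I$ its upper tail is
$$
Q_{n,p}(y):=\Pr\left\{n\,\mathrm{Beta}\left(\tfrac p2,\tfrac{n-p}2\right)>y\right\}.
$$

### 2.1 Reduction to a canonical problem

**Definition 2.2** (Canonical tail). Let $m=n-1$. For $z\in(0,1)^m$ put $\lambda_j=z_j/(1-z_j)$. Let $g_0,\dots,g_m$ be independent $N(0,I_p)$ vectors, and define
$$
W=\sum_{j=1}^m\lambda_jg_jg_j^\top,\qquad P(z)=\Pr\{g_0^\top W^{-1}g_0>1\}.
$$
Also define
$$
z_+=\sum_jz_j,\qquad \bar z=\frac1{z_+}\sum_jz_j^2,\qquad \Xi(z)=z_++\bar z .
$$

Fix $0<r<n$, and let $G=\Psi(I+\Psi)^{-1}$. As the scale of $\Psi$ runs from $0$ to $\infty$, the quantity $f^\top Gf$ increases from $0$ to $n$. We say $\Psi$ is *scaled to $r$* if $f^\top Gf=r$. Let $q_i\in(0,1)$ be the eigenvalues of $G$, and let $\omega_i$ be the squared coordinates of $f$ in an orthonormal eigenbasis. Let $w_i$ be probability weights proportional to $\omega_iq_i(1-q_i)$.

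**Lemma 2.3** (Reduction). *If $\Psi$ is scaled to $r$, then $\Pr\{R_f>r\}=P(z)$, where $z\in(0,1)^m$ is determined by the polynomial identity*
$$
\prod_{j=1}^m(1-z_jv)=\sum_{i=1}^nw_i\prod_{k\ne i}(1-q_kv). \tag{1}
$$

*Proof.* We have $R_f=\max_b\,(f^\top Xb)^2/\|Xb\|^2$. So $R_f>r$ exactly when $Z^\top MZ$ fails to be positive semidefinite, where $M=\Psi^{1/2}(I-ff^\top/r)\Psi^{1/2}$. By the law of inertia, $M$ has one negative and $m$ positive eigenvalues.

Let $\psi_i=q_i/(1-q_i)$ be the eigenvalues of $\Psi$. Since $r=\sum_i\omega_iq_i$ and $q_i-t\psi_i/(1+t\psi_i)=(1-t)q_i/(1+t\psi_i)$,
$$
\det(I+tM)=\Big(1-\frac1r\sum_i\frac{\omega_it\psi_i}{1+t\psi_i}\Big)\prod_k(1+t\psi_k)=\frac{1-t}r\sum_i\omega_iq_i\prod_{k\ne i}(1+t\psi_k).
$$
Thus the negative eigenvalue is $-1$. Call the others $\lambda_j$. Dividing by $1-t$, normalizing at $t=1$, and putting $v=1-t$ gives (1). Finally, $Z^\top MZ$ has the law of $W-g_0g_0^\top$, which fails to be positive semidefinite exactly when $g_0^\top W^{-1}g_0>1$. ∎

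### 2.2 A comparison theorem

From here on, $a=p/(p+2)$. Since $\Xi(z)<n$, the condition $\Xi(z)\ge p+2$ forces $m\ge p+2$.

The following lemma carries most of the work. Its proof is long, and is given in the appendix.

**Lemma 2.4** (Moving the extremes together). *The function $P$ is continuously differentiable. Suppose $\Xi(z)\ge p+2$, and $z_1=\max_jz_j>z_2=\min_jz_j$. Then $P$ has a strictly positive derivative in the direction*
$$
\dot z_1=-\big(1-(1-a)z_1\big),\qquad \dot z_2=1-(1-a)z_2,\qquad \dot z_j=0\quad(j>2). \tag{2}
$$

**Theorem 2.5.** *If $\Xi(z)\ge p+2$, then $P(z)\le Q_{n,p}(\Xi(z))$.*

*Proof.* Consider the compact set of points $z'\in[\min z_j,\max z_j]^m$ with $\Xi(z')\ge\Xi(z)$, and let $z'$ maximize $P$ there. Suppose its coordinates are not all equal. Label them as in Lemma 2.4, and move in the direction (2).

Dropping the primes for a moment, $\partial\Xi/\partial z_k=(z_+-\bar z+2z_k)/z_+$. Hence
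$$
z_+\dot\Xi=(z_1-z_2)\Big[\frac{2}{p+2}\,(z_+-\bar z+2z_1+2z_2)-2\Big].
$$
This is positive, because $z_1\ge\bar z$ and $z_++\bar z\ge p+2$. So a small move stays in the set. By Lemma 2.4 it increases $P$, a contradiction.

Thus all coordinates of $z'$ equal some $c$, and $nc=\Xi(z')\ge\Xi(z)$. At this point $W$ is $c/(1-c)$ times a standard Wishart matrix with $m$ degrees of freedom. Hotelling's distribution then gives
$$
P(z')=\Pr\{\chi^2_p/\chi^2_{n-p}>c/(1-c)\}=Q_{n,p}(nc)\le Q_{n,p}(\Xi(z)),
$$
the two chi-squares being independent. ∎

Lemma 2.3 and Theorem 2.5 give a bound for any $\Psi$. The next lemma puts it in a form that can be checked without knowing $\Psi$.

**Lemma 2.6** (Trace criterion). *Let $y\ge p+2$ and $0<Ly<n$, and let $\Psi$ be scaled to $r=Ly$. Suppose that $\operatorname{tr}G\ge y$, and that*
$$
f^\top(G^2+\kappa G)f\le L\operatorname{tr}(G^2+\kappa G)\quad\text{for all }\kappa\ge\operatorname{tr}G-2. \tag{3}
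$$
*Then $\Pr\{R_f>Ly\}\le Q_{n,p}(y)$.*

*Proof.* It suffices to show $\Xi(z)\ge y$ for the $z$ of Lemma 2.3. Let $\bar q$ and $s^2$ be the mean and variance of the $q_i$ under the weights $w_i$. Taking logarithms in (1), and comparing the coefficients of $v$ and $v^2$,
$$
z_+=\operatorname{tr}G-\bar q,\qquad \sum_jz_j^2=\operatorname{tr}G^2-\bar q^2-2s^2 .
$$
Take $\kappa=z_+-\bar q=\operatorname{tr}G-2\bar q$. Using (3) and $f^\top Gf=Ly$,
$$
z_+(\Xi-y)=\operatorname{tr}(G^2+\kappa G)-yz_+-2s^2\ \ge\ \frac{f^\top G^2f-\bar qr}{L}-2s^2 .
$$
Let $h=\frac1r\sum_i\omega_iq_i(1-q_i)$. Then $f^\top G^2f=r(1-h)$ and $\sum_iw_i/(1-q_i)=1/h$. Therefore
$$
f^\top G^2f-\bar qr=r(1-\bar q-h)=r\sum_iw_i\frac{(1-q_i-h)^2}{1-q_i}\ge rs^2 .
$$
So $z_+(\Xi-y)\ge(y-2)s^2\ge0$. ∎

## 3 Distribution under matrix normal returns

A *Stieltjes matrix* is a symmetric positive definite matrix whose off-diagonal elements are non-positive. Its inverse has non-negative elements. [2] Let $C$ be the correlation matrix of $\Psi$, and let $C_+$ be $C$ with its negative elements replaced by zero.

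**Theorem 3.1.** *Under the null model, for all $n>p\ge1$ and all $y\ge p+2$,*
$$
\Pr\{R>Ly\}\le Q_{n,p}(y) \tag{4}
$$
*in each of the following cases.*

1. *$\Psi$ is a Stieltjes matrix, for example a diagonal one, and $L=1$.*
2. *$S\Psi^{-1}S$ is a Stieltjes matrix for some diagonal matrix $S$ of signs, and $L$ is the largest eigenvalue of $C_+$.*

*Proof.* Since $R\le n$, we may assume $Ly<n$. Scale $\Psi$ to $Ly$, with $f=\mathbf 1$. We check the conditions of Lemma 2.6.

*Case 1.* The matrix $J=(I+\Psi)^{-1}=I-G$ has non-negative elements. Write $J=\Delta+N$, where $\Delta\le I$ is its diagonal part, and put $e=\mathbf 1^\top N\mathbf 1\ge0$. Then $\operatorname{tr}G=\mathbf 1^\top G\mathbf 1+e=y+e$.

The off-diagonal elements of $J^2$ sum to at most $2\,\mathbf 1^\top\Delta N\mathbf 1+\|N\mathbf 1\|^2\le2e+e^2$. Now
$$
G^2+\kappa G=(1+\kappa)I-(2+\kappa)J+J^2,
$$
so the off-diagonal elements of this matrix sum to at most $e(e-\kappa)$. This is non-positive when $\kappa\ge y+e-2$, which gives (3).

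*Case 2.* Put $\Psi'=S\Psi S$ and $G'=SGS=(I+\Psi'^{-1})^{-1}$. Both have non-negative elements. Let $H$ be either $G'$ or $G'^2+\kappa G'$ with $\kappa\ge1$. Then $\Psi'^{-1}H$ equals
$$
I-G'\qquad\text{or}\qquad\kappa I-(\kappa-1)G'-G'^2,
$$
and so has non-positive off-diagonal elements.

Fix $i$, and let $v$ be column $i$ of $H-(H_{ii}/\Psi_{ii})\Psi'$. Then $v_i=0$, and $(\Psi'^{-1}v)_j\le0$ for $j\ne i$. Deleting row and column $i$ of $\Psi'^{-1}$ leaves a Stieltjes matrix, so $v\le0$. That is,
$$
0\le H_{ij}\le H_{ii}\Psi'_{ij}/\Psi_{ii}.
$$
Multiplying this by the same bound with $i$ and $j$ exchanged gives $H_{ij}\le|C_{ij}|\sqrt{H_{ii}H_{jj}}$. Since $C_{ij}=S_{ii}S_{jj}|C_{ij}|$,
$$
\mathbf 1^\top SHS\,\mathbf 1\le\sum_{i,j}(C_+)_{ij}\sqrt{H_{ii}H_{jj}}\le L\operatorname{tr}H .
$$
With $H=G'$ this gives $\operatorname{tr}G\ge y$. Then every $\kappa\ge\operatorname{tr}G-2$ is at least $1$, and the other choice of $H$ gives (3). ∎

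Case 1 allows any volatility path, together with negative serial correlation such as that caused by bid-ask bounce. Case 2 contains both of the examples suggested in [12], and their combination.

**Corollary 3.2** (Autoregressive returns). *Let $\Psi_{ij}=\sigma_i\sigma_j\rho^{|i-j|}$, with $|\rho|<1$ and arbitrary $\sigma_i>0$. Then (4) holds for $y\ge p+2$ with*
$$
L=\frac{1+\rho}{1-\rho}\quad\text{if }\rho\ge0,\qquad L=\frac{1+\rho^2}{1-\rho^2}\quad\text{if }\rho<0 .
$$

*Proof.* The matrix $\Psi^{-1}$ is tridiagonal, with off-diagonal elements of the sign of $-\rho$. Take $S=I$ if $\rho\ge0$, and alternating signs otherwise. The stated $L$ bounds the row sums of $C_+$, hence its largest eigenvalue. ∎

### 3.1 Levels of the test

The level $\alpha$ test of Hotelling rejects when $R>y_\alpha$, where $Q_{n,p}(y_\alpha)=\alpha$. Theorem 3.1 applies when $\alpha\le Q_{n,p}(p+2)$. This range includes the customary levels.

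**Corollary 3.3.** *In either case of Theorem 3.1, the test which rejects when $R>Ly_\alpha$ has size at most $\alpha$ provided that*

- *$n\ge p+3$ and $\alpha\le\frac13-\frac{\sqrt3}{2\pi}=0.0576\ldots$, or*
- *$p\ge2$, $n\ge p+4$ and $\alpha\le1/9$.*

*Proof.* Let $\Psi$ be the identity except for $\Psi_{11}$. As $\Psi_{11}\to0$, $R$ converges to the statistic of the remaining $n-1$ periods. As $\Psi_{11}\to\infty$, the column space of $X$ converges to the span of the first coordinate vector and a uniformly random $(p-1)$-dimensional subspace orthogonal to it. Theorem 3.1 and Fatou's lemma thus give, for $y\ge p+2$,
$$
Q_{n,p}(y)\ge Q_{n-1,p}(y)\quad(n>p+1),\qquad Q_{n,p}(y)\ge Q_{n-1,p-1}(y-1)\quad(p>1).
$$
Applying these repeatedly, $Q_{n,p}(p+2)$ is at least $Q_{4,1}(3)=\frac13-\frac{\sqrt3}{2\pi}$ in the first case. It is at least $Q_{6,2}(4)=1/9$ in the second. ∎

### 3.2 Sharpness

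In case 1 of Theorem 3.1, equality holds at $\Psi=I$. So the size of the $F$ test over that whole class is exactly $\alpha$ at the levels above. The other constants are also best possible.

**Lemma 3.4** (Sharpness). *Fix $p$.*

1. *For each $0<y<p+2$ there are $n$ and a diagonal $\Psi$ with $\Pr\{R>y\}>Q_{n,p}(y)$.*
2. *For each $\rho$ and $y$, Corollary 3.2 fails for large $n$ if $L$ is replaced by a smaller constant.*

*Proof.* Let $\varphi$ be the $\chi^2_p$ density. Uniformly on $(0,y]$, the density of $k\,\mathrm{Beta}(\frac p2,\frac{k-p}2)$ at $u$ is
$$
\varphi(u)\Big[1-\frac{u^2-2(p+2)u+p(p+2)}{4k}+O(k^{-2})\Big].
$$
Integrating over $(0,y]$,
$$
Q_{k,p}(y)=\Pr\{\chi^2_p>y\}+\frac{y\varphi(y)(p+2-y)}{2k}+O(k^{-2}).
$$
For $y<p+2$ we may therefore choose $k$, and then $n>k$, with $Q_{k,p}(y)>Q_{n,p}(y)$. Let $k$ of the variances equal one and the rest tend to zero. This proves the first claim.

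For the second, if $\rho\ge0$ take all $\sigma_i=1$. Then $R$ converges in law to $L\chi^2_p$ as $n\to\infty$, while $Q_{n,p}(y)\to\Pr\{\chi^2_p>y\}$. If $\rho<0$, let every other $\sigma_i$ tend to zero. This leaves an autoregression with coefficient $\rho^2$, and the same argument applies. ∎

**Caution.** Theorem 3.1 concerns zero expected returns. It does not justify confidence limits for a non-zero population Sharpe ratio based on the non-central $F$ distribution. It also takes the covariance across assets to be constant up to scale. It is vacuous for $n\le p+2$, and for $y<p+2$ the worst case is not determined here. For one asset and diagonal $\Psi$, the worst case at every threshold is in [1].

## 4 Extensions

Each extension below follows by applying the results above conditionally, or to transformed returns.

### 4.1 Elliptical returns and stochastic volatility

**Corollary 4.1.** *Let $\Psi$ be random and independent of $Z$. Suppose it almost surely satisfies one of the conditions of Theorem 3.1, with constant at most $L$. Then (4) holds for $y\ge p+2$.*

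*Proof.* Condition on $\Psi$. ∎

With $\Psi$ diagonal, this covers every elliptical law which is a scale mixture of Gaussians. The multivariate $t$ with any degrees of freedom is an example, so no moments are needed. The volatilities may be serially dependent and non-stationary.

**Caution.** The volatilities must be independent of $Z$. Models in which they respond to past returns, such as GARCH, are not covered.

### 4.2 Conditional heteroskedasticity

Suppose the returns $x_i$ are independent $N(\mu,\sigma_i^2\Sigma)$. Under this 'floating' model, Pav multiplies the augmented returns $(1,x_i^\top)$ by an observed weight $s_i>0$, ideally $1/\sigma_i$. [12] The test of $\mu=0$ then uses $R_f$, computed from the rows $s_ix_i^\top$ with $f$ proportional to $(s_1,\dots,s_n)$. The weights need not be correct for this test to be valid.

**Corollary 4.2** (Partial weighting). *Suppose $\mu=0$ and $(s_i-s_j)(s_i\sigma_i-s_j\sigma_j)\le0$ for all $i,j$. For example, $s_i=\sigma_i^{-\gamma}$ with $0\le\gamma\le1$. Then $\Pr\{R_f>y\}\le Q_{n,p}(y)$ for $y\ge p+2$.*

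*Proof.* We may assume $y<n$. Here $\Psi=\operatorname{diag}(s_i^2\sigma_i^2)$, so the $f_i^2$ and the $q_i$ are oppositely ordered. By Chebyshev's sum inequality, $\sum_if_i^2\phi(q_i)\le\sum_i\phi(q_i)$ for increasing $\phi$. Take $\phi(q)=q$ and $\phi(q)=q^2+\kappa q$, and apply Lemma 2.6 with $L=1$. ∎

### 4.3 The lower tail

**Corollary 4.3.** *If $\Psi^{-1}$ is a Stieltjes matrix, then under the null model $\Pr\{R<y\}\le1-Q_{n,p}(y)$ for $y\le p-2$.*

*Proof.* The orthogonal complement of the column space of $\Psi^{1/2}Z$ has the law of the column space of $\Psi^{-1/2}Z'$, where $Z'$ is an $n\times(n-p)$ standard normal matrix. So $n-R$ is distributed as the statistic for $n-p$ assets with covariance $\Psi^{-1}$ across time. Since $n-y\ge(n-p)+2$, Theorem 3.1 bounds the probability by $Q_{n,n-p}(n-y)=1-Q_{n,p}(y)$. ∎

Under pure heteroskedasticity, then, both tails of $R$ outside the interval $(p-2,p+2)$ are at most their *i.i.d.* values.

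### 4.4 Expected return of the sample portfolio

**Corollary 4.4.** *Let $X=\mathbf 1\mu^\top+\Psi^{1/2}Z\Sigma^{1/2}$, with $\Psi$ and $L$ as in Theorem 3.1. Let $y\ge p+2$ and $Ly<n$, and put $c=\sqrt{Ly/(n-Ly)}$. With probability at least $1-Q_{n,p}(y)$,*
$$
\nu^\top\mu\ge\nu^\top\hat\mu-c\sqrt{\nu^\top\hat\Sigma\nu}\quad\text{for all portfolios }\nu .
$$
*In particular, on that event $\hat\nu_*^\top\mu\ge\hat\zeta_*(\hat\zeta_*-c)$.*

*Proof.* Apply Theorem 3.1 to $X-\mathbf 1\mu^\top$, which has the same sample covariance as $X$. With the stated probability, $(\hat\mu-\mu)^\top\hat\Sigma^{-1}(\hat\mu-\mu)\le c^2$. Now use the Cauchy–Schwarz inequality. ∎

The test rejects exactly when $\hat\zeta_*>c$. So, whatever $\mu$ is, the chance that the test rejects while the sample Markowitz portfolio has non-positive expected return is at most the nominal level.

## 5 Examples

### 5.1 Two assets

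For two assets, $Q_{k,2}(y)=(1-y/k)^{k/2-1}$. This is also the tail of $R$ in a longer sample when $k$ periods have equal volatility and the rest have negligible volatility. Table 1 shows the effect of concentrating the volatility in fewer periods. It raises the tail at $y=3$, but lowers it at $y=p+2=4$ and at $y=6$.

| $k$ | 8 | 12 | 24 | 60 | $\infty$ |
|---|---|---|---|---|---|
| $y=3$ | 0.244 | 0.237 | 0.230 | 0.226 | 0.223 |
| $y=4$ | 0.1250 | 0.1317 | 0.1346 | 0.1352 | 0.1353 |
| $y=6$ | 0.016 | 0.031 | 0.042 | 0.047 | 0.050 |

*Table 1: The tail $Q_{k,2}(y)$ for $k$ equally volatile periods.*

### 5.2 Three factor portfolios

The Fama–French example of [12] has $p=3$ and $n=1045$ months. Table 2 gives 5% critical values for these dimensions. Unknown volatility costs nothing, whereas the bound from sign symmetry alone, which holds more generally, raises the required Sharpe ratio by a fifth.

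| Assumption on returns | Source | $R$ | Annualized $\hat\zeta_*$ |
|---|---|---|---|
| *i.i.d.* Gaussian | Hotelling | 7.8 | 0.30 |
| Any volatility, no positive autocorrelation | Theorem 3.1 | 7.8 | 0.30 |
| Any volatility, autoregressive, $\lvert\rho\rvert\le0.1$ | Corollary 3.2 | 9.5 | 0.33 |
| Symmetric signs, constant $2e^3/9$ | [13] | 11.1 | 0.36 |

*Table 2: Critical values at the 5% level for three assets and 1045 months.*

## Appendix A: Proofs

This appendix proves Lemma 2.4.

### A.1 Bernoulli sums

Let $\pi$ be the mass function of a sum of independent Bernoulli variables with parameters $z_1,\dots,z_m$. Let $\pi_j$ and $\pi_{ij}$ be the mass functions when the indicated variables are omitted. All of them vanish at negative arguments, and are log-concave by Newton's inequalities. [7] We use the identities
$$
\pi(k)=(1-z_j)\pi_j(k)+z_j\pi_j(k-1),\qquad \sum_jz_j\pi_j(k-1)=k\pi(k). \tag{5}
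$$
The next lemma is a form of a result of Samuels. [14]

**Lemma A.1.** *Suppose $z_+>k$ for an integer $k\ge0$, and let $z_i$ be a smallest parameter. Then $\pi_i(l)>\pi_i(l-1)$ and $\pi(l)>\pi(l-1)$ for $0\le l\le k$.*

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. By (5),
$$
\sum_jz_j(1-z_j)\big(\pi_j(k)-\pi_j(k-1)\big)=(z_+-k)\pi(k)>0 .
$$
So $\pi_j(k)/\pi_j(k-1)>1$ for some $j$. This ratio is largest at $j=i$, because
$$
\pi_i(k)\pi_j(k-1)-\pi_j(k)\pi_i(k-1)=(z_j-z_i)\big(\pi_{ij}(k-1)^2-\pi_{ij}(k)\pi_{ij}(k-2)\big)\ge0 .
$$
Log-concavity gives the claim for $\pi_i$, and (5) gives it for $\pi$. ∎

### A.2 The gradient

For $\eta\in\mathbb R^m$ define
$$
A=\sum_j\lambda_j\eta_j^2,\qquad B=\sum_jz_j\eta_j^2,\qquad T=\sum_jz_j\pi_j(p-1)\eta_j^2,\qquad F=TA^{-(p+1)/2}B^{-1/2}.
$$

**Lemma A.2** (Gradient). *The function $P$ is continuously differentiable. There is $c(z)>0$, not depending on $k$, such that*
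$$
-\frac{\partial P}{\partial z_k}=c(z)\,(1+\lambda_k)\,\mathrm E[\eta_k^2F],\qquad \eta\sim N(0,I_m).
$$

*Proof.* Below, $\propto$ hides positive factors which do not depend on $k$. Let $o=g_0/\|g_0\|$, and put $V=1/(o^\top W^{-1}o)$. Then $P=\Pr\{\chi^2_p>V\}$, with the chi-square independent of $V$. Also
$$
\partial V/\partial\lambda_k=V^2(g_k^\top W^{-1}o)^2\le V/\lambda_k .
$$
Since $V$ times the $\chi^2_p$ density at $V$ is bounded, we may differentiate under the expectation, and the derivative is continuous:
$$
-\partial P/\partial\lambda_k\propto\mathrm E\big[V^{p/2+1}e^{-V/2}(g_k^\top W^{-1}o)^2\big].
$$

Substitute $o=Wv/\|Wv\|$. This map of the unit sphere has Jacobian $\det W/\|Wv\|^p$, and it gives $V=\|Wv\|^2/v^\top Wv$. By rotation invariance of $g_1,\dots,g_m$, we may then fix $v$ as the first coordinate vector.

Write $[\xi,Y]$ for the $m\times p$ matrix with rows $g_j^\top$, where $\xi$ is the first column. Put
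$$
\Lambda=\operatorname{diag}(\lambda),\qquad B_0=\xi^\top\Lambda\xi,\qquad A_0=\sum_j\lambda_j(1+\lambda_j)\xi_j^2,\qquad \Lambda_0=\Lambda-\Lambda\xi\xi^\top\Lambda/B_0 .
$$
Then
$$
-\partial P/\partial\lambda_k\propto\mathrm E\big[\xi_k^2B_0^{-(p+2)/2}e^{-V/2}\det W\big],
$$
where $V=B_0+\|Y^\top\Lambda\xi\|^2/B_0$ and $\det W=B_0\det(Y^\top\Lambda_0Y)$.

Condition on $\xi$. The factor $\exp(-\|Y^\top\Lambda\xi\|^2/2B_0)$ changes the covariance of each of the $p-1$ columns of $Y$ to
$$
\Gamma=(I+\Lambda\xi\xi^\top\Lambda/B_0)^{-1},
$$
and contributes the constant $(\det\Gamma)^{(p-1)/2}$. Here $\det\Gamma=B_0/A_0$. By the Cauchy–Binet formula, the mean of $\det(Y^\top\Lambda_0Y)$ under the new law is $(p-1)!$ times the coefficient of $t^{p-1}$ in
$$
\det(I+t\Gamma\Lambda_0)=\frac{B_0}{A_0}\det\Big(I+t\Lambda+\frac{1-t}{B_0}\Lambda\xi\xi^\top\Lambda\Big)=\frac1{A_0}\sum_j\lambda_j(1+\lambda_j)\xi_j^2\prod_{l\ne j}(1+t\lambda_l).
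$$
The coefficient of $t^{p-1}$ in $\prod_{l\ne j}(1+t\lambda_l)$ is $(1-z_j)\pi_j(p-1)\prod_l(1+\lambda_l)$. Therefore
$$
-\partial P/\partial\lambda_k\propto\mathrm E\Big[\xi_k^2e^{-B_0/2}B_0^{-1/2}A_0^{-(p+1)/2}\sum_jz_j\pi_j(p-1)(1+\lambda_j)\xi_j^2\Big].
$$
Absorb $e^{-B_0/2}$ by the substitution $\xi_j=\eta_j/\sqrt{1+\lambda_j}$. The right side becomes proportional to $\mathrm E[\eta_k^2F]/(1+\lambda_k)$. Finally, $d\lambda_k/dz_k=(1+\lambda_k)^2$. ∎

### A.3 A moment inequality

For the rest of the appendix, $z$ satisfies the hypotheses of Lemma 2.4. Thus
$$
m\ge p+2,\qquad z_+\ge p+2-\bar z\ge p+2-z_1 . \tag{6}
$$
Let $\mathrm E_0$ denote expectation under the density on $\mathbb R^m$ proportional to
$$
\eta_1^2\eta_2^2\,A^{-(p+1)/2}B^{-1/2}e^{-\|\eta\|^2/2}.
$$
Put $\nu_1=\nu_2=3$ and $\nu_j=1$ for $j>2$. Define
$$
M_j=\mathrm E_0[\eta_j^2],\qquad N_j=\mathrm E_0[\eta_j^2/B].
$$

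**Lemma A.3.** *For every $j$, $\;M_j+(z_1-z_j)N_j\ge\nu_j(1-z_j)$.*

*Proof.* Introduce variables $s,u>0$ through
$$
A^{-(p+1)/2}B^{-1/2}\propto\iint s^{(p-1)/2}u^{-1/2}e^{-(sA+uB)/2}\,ds\,du ,
$$
and let $D_k=1+s\lambda_k+uz_k$. In the resulting joint law, $\mathrm E_0[u\mid\eta]=1/B$ and $\mathrm E_0[\eta_j^2\mid s,u]=\nu_j/D_j$. The density of $(s,u)$ is proportional to $s^{(p-1)/2}u^{-1/2}\prod_kD_k^{-\nu_k/2}$.

With $d=z_1-z_j$ and $\ell=z_j+d/z_j$, we obtain
$$
M_j+dN_j-\nu_j(1-z_j)=\nu_j\mathrm E_0\Big[\frac{1+du}{D_j}-(1-z_j)\Big]=\nu_jz_j\,\mathrm E_0\Big[\frac{1-s-u+\ell u}{D_j}\Big]. \tag{7}
$$
Absorb the factor $1/D_j$ into the density. This replaces $\nu$ by $\nu'$, where $\nu'_j=\nu_j+2$ and the other entries are unchanged.

Next substitute $s=(1-\alpha)(1+\beta)$ and $u=\alpha\beta$. This is a bijection from $(0,1)\times(0,\infty)$ onto the positive quadrant, with Jacobian $\alpha+\beta$. It gives
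$$
1-s-u=\alpha-\beta,\qquad (1-z_k)D_k=(1-z_k\alpha)(1+z_k\beta).
$$
Define
$$
w(t)=|t|^{-1/2}(1-t)^{(p-1)/2}\prod_k(1-z_kt)^{-\nu'_k/2},\qquad t<1 .
$$
Let $\alpha\in(0,1)$ and $\beta>0$ now be independent, with densities proportional to $w(\alpha)$ and $w(-\beta)$. Then (7) is a positive multiple of
$$
\mathrm E\big[(\alpha+\beta)(\alpha-\beta+\ell\alpha\beta)\big]=\mathrm E\alpha^2\,(1+\ell\,\mathrm E\beta)-\mathrm E\beta^2\,(1-\ell\,\mathrm E\alpha). \tag{8}
$$
These moments are finite, since $\sum_k\nu'_k=m+6\ge p+8$.

To show that (8) is non-negative, put
$$
H=\sum_k\nu_k'z_k,\qquad \tilde z=\frac1H\sum_k\nu'_kz_k^2,\qquad \gamma=p+2+3\tilde z-H,\qquad K=H-(p+4)\tilde z .
$$
Differentiation gives
$$
\frac2{w(t)}\frac{d}{dt}\big[t(1-t)(1-\tilde zt)w(t)\big]=1-\gamma t-Kt^2+t(1-t)\Big[(1-\tilde zt)\sum_k\frac{\nu'_kz_k}{1-z_kt}-H\Big].
$$
The last bracket is non-negative for all $t<1$, by Jensen's inequality with weights $\nu'_kz_k/H$. The function being differentiated vanishes at $1$, $0$ and $-\infty$. Multiply by $w(t)$ and integrate, first over $(0,1)$, where $t(1-t)>0$, and then over $(-\infty,0)$, where $t(1-t)<0$. This yields
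$$
K\,\mathrm E\alpha^2\ge1-\gamma\,\mathrm E\alpha,\qquad K\,\mathrm E\beta^2\le1+\gamma\,\mathrm E\beta . \tag{9}
$$

Now $H=z_++2z_1+2z_2+2z_j$ and $\tilde z\le z_1$. So by (6),
$$
\gamma\le2d\le2\sqrt d\le z_j+d/z_j=\ell .
$$
Hence (9) also holds with $\ell$ in place of $\gamma$. If $\ell\,\mathrm E\alpha\ge1$, then (8) is plainly non-negative. Otherwise (9) gives
$$
\mathrm E\alpha^2\,(1+\ell\,\mathrm E\beta)\ge K\,\mathrm E\alpha^2\,\mathrm E\beta^2\ge\mathrm E\beta^2\,(1-\ell\,\mathrm E\alpha).\qquad∎
$$

### A.4 Proof of Lemma 2.4

Let $c_k=1+a\lambda_k=(1+\lambda_k)(1-(1-a)z_k)$. By Lemma A.2, the derivative of $P$ in the direction (2) is a positive multiple of
$$
\mathrm E\big[(c_1\eta_1^2-c_2\eta_2^2)F\big].
$$
We show that this is positive.

*Step 1: integration by parts in the pair.* Consider the vector field $U=(c_2\eta_1\eta_2^2,\,-c_1\eta_1^2\eta_2,\,0,\dots,0)$, whose divergence is $c_2\eta_2^2-c_1\eta_1^2$. Gaussian integration by parts gives
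$$
\mathrm E\big[(c_1\eta_1^2-c_2\eta_2^2)F\big]=\mathrm E\big[U\cdot\nabla F+(c_1-c_2)\eta_1^2\eta_2^2F\big].
$$
There is no boundary term at the origin, here or in Step 2. The fields involved are of order $\|\eta\|^{3-p}$ there, and $m\ge p+2$.

For any quadratic form $\sum_jb_j\eta_j^2$, the derivative along $U$ is $2\eta_1^2\eta_2^2(c_2b_1-c_1b_2)$. For $A$, $B$ and $T$, the quantity $(c_2b_1-c_1b_2)/(\lambda_1-\lambda_2)$ equals $1$, $\theta_B$ and $\theta_T$ respectively, where
$$
\theta_B=(1-z_1)(1-z_2)-az_1z_2,\qquad \theta_T=(1-z_1)(1-z_2)\pi_{12}(p-1)-az_1z_2\pi_{12}(p-2).
$$
Also $c_1-c_2=a(\lambda_1-\lambda_2)$. It therefore suffices to prove that
$$
\mathcal S:=\mathrm E_0\Big[aT+2\theta_T-(p+1)\frac TA-\theta_B\frac TB\Big]>0 .
$$

*Step 2: eliminating $A$.* Integration by parts in $\eta_j$ alone gives
$$
M_j+(p+1)\,\mathrm E_0[\lambda_j\eta_j^2/A]+z_jN_j=\nu_j . \tag{10}
$$
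Clearly $\sum_jz_jN_j=1$, so summing (10) gives $\sum_jM_j=m+2-p$.

Write $\pi_*=\pi(p-1)$ and $\tau_j=z_j\pi_j(p-2)$. By (5),
$$
z_j\pi_j(p-1)=\lambda_j(\pi_*-\tau_j),\qquad \sum_j\tau_j=(p-1)\pi_* .
$$
Combining these with (10),
$$
(p+1)\,\mathrm E_0[T/A]=2(\pi_*-\tau_1-\tau_2)+\sum_j\tau_j(M_j+z_jN_j).
$$
Splitting $\pi_*$, $\tau_1$ and $\tau_2$ according to the first two Bernoulli variables,
$$
\pi_*-\tau_1-\tau_2=(1-z_1)(1-z_2)\pi_{12}(p-1)-z_1z_2\pi_{12}(p-3).
$$
Now define
$$
\delta_j=a\pi_j(p-1)-\pi_j(p-2),\qquad \theta=z_1z_2\big(a\pi_{12}(p-2)-\pi_{12}(p-3)\big),\qquad r_j=z_j\delta_j-\theta .
$$
Substitute the above into $\mathcal S$, using $\tau_j=\pi_*-(1-z_j)\pi_j(p-1)$ in the terms which contain $N_j$. The result is
$$
\mathcal S=\sum_j\Big[r_jM_j+(1-z_j-\theta_B)\,z_j\pi_j(p-1)\,N_j\Big]+\theta(m-p)-\pi_* . \tag{11}
$$

*Step 3: signs.* We claim that
$$
\theta\ge0,\qquad 0<r_j\le z_j\pi_j(p-1). \tag{12}
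$$
Multiply the odds of every Bernoulli variable by $a$. This multiplies each mass function at $k$ by a constant times $a^k$, and preserves the order of the parameters. By Jensen's inequality and (6), the new parameters sum to
$$
\sum_k\frac{az_k}{1-(1-a)z_k}\ge\frac{az_+}{1-(1-a)\bar z}=\frac{pz_+}{p+2-2\bar z}\ge p .
$$
After omitting any $j\ne2$ the sum still exceeds $p-1$, and variable $2$ has a smallest parameter. Put $d_j(k)=a\pi_{j2}(k)-\pi_{j2}(k-1)$. Lemma A.1 gives $d_j(p-1)>0$ and $d_j(p-2)\ge0$. Direct expansion shows that
$$
\theta=z_1z_2\,d_1(p-2),\qquad r_2=z_2(1-z_1)\,d_1(p-1),\qquad r_j-r_2=(z_j-z_2)\,d_j(p-1).
$$
So $\theta\ge0$ and $r_j>0$. The upper bound in (12) follows from the definition of $r_j$.

*Step 4: conclusion.* Since $\theta_B\le1-z_1$, we have $1-z_j-\theta_B\ge z_1-z_j\ge0$. By (12) and Lemma A.3, the bracket in (11) is at least
$$
r_j\big(M_j+(z_1-z_j)N_j\big)\ge\nu_j(1-z_j)r_j .
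$$
As $\sum_j(1-z_j)=m-z_+$, it follows that
$$
\mathcal S\ge\Big[\sum_jz_j(1-z_j)\delta_j-\pi_*\Big]+\theta(z_+-p)+2(1-z_1)r_1+2(1-z_2)r_2 . \tag{13}
$$

If $p=1$, then $a=1/3$, $\theta=0$ and $(1-z_j)r_j=z_j\pi_*/3$. By (6), the right side of (13) is
$$
\pi_*\Big(\frac{z_++2z_1+2z_2}3-1\Big)>0 .
$$

If $p\ge2$, the terms after the bracket in (13) have a positive sum, so it remains to show that the bracket is non-negative. By (5),
$$
\sum_jz_j(1-z_j)\delta_j=(az_+-p+1)\pi_*+(1-a)\sum_jz_j\tau_j .
$$
For $i\ne j$,
$$
\pi_j(p-2)-\pi_i(p-2)=(z_j-z_i)\big(\pi_{ij}(p-2)-\pi_{ij}(p-3)\big).
$$
The last factor is positive by Lemma A.1, because $z_+-z_i-z_j>p-2$. So $\pi_j(p-2)$ is ordered like $z_j$. Chebyshev's sum inequality, with weights $z_j$, now gives
$$
\sum_jz_j\tau_j\ge\bar z\sum_j\tau_j=\bar z(p-1)\pi_* .
$$
Using $z_+\ge p+2-\bar z$ and $a(p+2)=p$, the bracket in (13) is at least
$$
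\pi_*\big[-a\bar z+(1-a)(p-1)\bar z\big]=\pi_*\,\bar z\,\frac{p-2}{p+2}\ge0 .
$$
Thus $\mathcal S>0$, which proves Lemma 2.4. ∎
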